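# Fast Manhattan Sketches by Random Folding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nelson and Woodruff showed that the $\ell_1$-norm of a vector given by a turnstile stream can be $(1\pm\varepsilon)$-approximated in one pass, with constant success probability, using $O^*(\varepsilon^{-2})$ space, $O^*(1)$ update time and $O^*(\varepsilon^{-2})$ reporting time. Here $O^*$ suppresses polylogarithmic factors. We give a short, elementary proof of this theorem. Our sketch shuffles the two halves of the vector, records a few entries of each, adds the halves together, and repeats. The recorded entries estimate the mass that cancels at each step, and the analysis is a single second-moment calculation. It uses no heavy hitters, stable distributions or pseudorandom generators. With random signs and a second estimator, the same sketch also meets the explicit logarithmic factors in the bounds of Nelson and Woodruff.

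**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** turnstile streams, linear sketches, norm estimation, update time

## 1. INTRODUCTION

The Manhattan distance $\sum_i |x_i-x'_i|$ is a standard way to compare two histograms, multisets or traffic profiles. When the vectors are too large to store, one keeps a small summary, or *sketch*, of their difference. The sketch is modified for every arriving item, so the time per modification matters as much as its size.

We work in the turnstile model. A vector $x\in\mathbb{Z}^n$ starts at zero and receives $m$ updates, each adding an integer of magnitude at most $M$ to one coordinate. The stream does not depend on the algorithm's random choices. When queried, the algorithm must return $(1\pm\varepsilon)\|x\|_1$ with probability at least $2/3$. The main theorem of Nelson and Woodruff [17] is that one pass suffices for this, with space and reporting time $\varepsilon^{-2}\mathrm{polylog}(nmM)$ and update time $\mathrm{polylog}(nmM)$.

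**Our Main Contribution.** We give a simpler proof of that theorem. Our algorithm uses $O(\varepsilon^{-2}\log^2 n\log(mM))$ bits, including all its randomness. It has update time $O(\log n)$ and reporting time $O(\varepsilon^{-2}\log^2 n)$ (Theorem 2). Its counters are integers, its estimator is exactly unbiased, and its only hash functions are affine maps modulo primes. The proof has one lemma and is complete at the end of Section 3.

Section 4 is for readers who track logarithmic factors. It lowers the space to $O(\varepsilon^{-2}\log n\log(mM)+\log^2 n)$ bits with the same update time (Theorem 6). The resulting space, update time and reporting time are each at most a constant times the explicit bounds of [17], under either of the heavy hitter routines quoted there. We do not reach the optimal space of [14].

**Notation:** As in [17], $O^*(f)$ stands for $O(f\cdot\mathrm{polylog}(nmM/\varepsilon))$.

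| Paper | Space | Update time | Main tools |
|---|---|---|---|
| [12, 16] | $O^*(\varepsilon^{-2})$ | $O^*(\varepsilon^{-2})$ | stable variables, pseudorandom generator |
| [8] | $O^*(\varepsilon^{-3})$ | $O^*(1)$ | subsampling, heavy hitters |
| [17, 9] | $O^*(\varepsilon^{-2})$ | $O^*(1)$ | heavy hitters, stable variables, pseudorandom generator |
| [14] | $O(\varepsilon^{-2}\log(mM)+\log\log n)$ | $\mathrm{polylog}(1/\varepsilon)$ | heavy hitters, stable variables, mollification, multipoint evaluation |
| Theorem 2 | $O(\varepsilon^{-2}\log^2 n\log(mM))$ | $O(\log n)$ | affine permutations |
| Theorem 6 | $O(\varepsilon^{-2}\log n\log(mM)+\log^2 n)$ | $O(\log n)$ | affine permutations, random signs |

**Figure 1:** Turnstile algorithms for $\ell_1$-estimation and the tools they rely on.

### 1.1 Previous Work

Figure 1 summarizes the comparison. Feigenbaum et al. [7] handled streams in which each coordinate is updated at most twice. Indyk [12] handled arbitrary updates using Cauchy random variables, and Li [16] supplied an unbiased geometric mean estimator for such sketches. These algorithms touch $\Omega(\varepsilon^{-2})$ counters per update. The algorithm of Ganguly and Cormode [8] and the later precision sampling method [2] have fast updates, but their space for $\ell_1$ grows as $\varepsilon^{-3}$. Space $\Omega(\varepsilon^{-2})$ is necessary when $n$ and $m$ are large enough [22, 15].

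The proof in [17] has four parts:

1. A heavy hitter algorithm finds the large coordinates and their signs.
2. A second structure estimates the total mass of those coordinates.
3. The coordinates are hashed into buckets with the family of Pagh and Pagh [19], and Li's estimator is applied in the buckets that contain no large coordinate.
4. The Cauchy variables are discretized and generated by Nisan's generator [18].

The other proofs of the theorem that we know follow the same outline. Ganguly and Kar [9] independently gave a version with bounded-independence hashing. Kane, Nelson, Porat and Woodruff [14] extended the approach to all moments $0<p<2$. They obtained optimal space, replacing the generator by a mollification argument and fast polynomial evaluation. Kacham, Pagh, Thorup and Woodruff [13] sped up that algorithm for polynomially small $\varepsilon$ with a new generator. Our proof uses none of the four parts.

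Several of our ideas have precedents.

- Braverman and Ostrovsky [3] estimate moments by repeatedly halving a vector and adding a correction at each level, using pairwise independence. They halve by discarding coordinates, and obtain the corrections from a heavy hitter algorithm.
- Writing a quantity as a coarse value plus separately sampled differences is the multilevel Monte Carlo method [10]. Its antithetic form for nested expectations compares a function of a merged sample with its values on the two halves [4], as our corrections do.
- Woodruff, Xie and Zhou [23] recently used telescoping over the accuracy of a subroutine for distributed norm estimation, and for streaming with $p>2$.
- The fast $\ell_2$ sketches [6, 20] charge their variance to pairs of colliding coordinates, as we do.
- Wang [21] estimates many moments, including $\ell_1$, from counters in which coordinates collide, without finding heavy hitters. That method is Fourier-analytic and assumes a random oracle.

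### 1.2 Our Techniques

Replacing two coordinates $a,b$ by the single coordinate $a+b$ lowers the $\ell_1$-norm by

$$D(a,b)=|a|+|b|-|a+b|.$$

To *fold* a vector, match its first half to its second half at random and merge each matched pair. After $O(\log n)$ folds the vector is short enough to store. Its norm, plus the losses from all the folds, equals $\|x\|_1$. We estimate the loss of each fold by recording $k$ of its pairs and scaling up.

Uniform sampling cannot estimate $\|x\|_1$ itself, since one coordinate may carry all the mass. It can estimate the loss, since a large coordinate loses no more than its partner brings to it. This gives $D(a,b)^2\le 4|a||b|$. In a random pair $a$ and $b$ are independent, so the *second* moment of the loss is bounded by a product of *first* moments, which the $\ell_1$-norm controls. Each fold then contributes variance at most $\|x\|_1^2/k$, however skewed $x$ is.

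## 2. PRELIMINARIES

We write $[z]=\{0,\dots,z-1\}$ and index vectors from $0$. Logarithms are binary, $0<\varepsilon<1/2$, and $n,mM\ge2$. An update $(i,v)$ adds $v$ to $x_i$. In the analysis, $x$ is the vector at the time of the query and $L=\|x\|_1$. Our estimators return $0$ when $x=0$, so we assume $L>0$. As in [17], space is counted in bits, and time in arithmetic and bitwise operations on words of $\Omega(\log(nmM/\varepsilon))$ bits. The median of $O(\log(1/\delta))$ independent copies raises success probability $2/3$ to $1-\delta$.

The loss $D(a,b)$ equals $2\min(|a|,|b|)$ if $ab<0$, and is $0$ otherwise. Hence

$$0\le D(a,b)\le 2\min(|a|,|b|)\qquad\text{and}\qquad D(a,b)^2\le4|a||b|. \tag{1}$$

For a prime $p$, a *random affine permutation* of $[p]$ is a map $a\mapsto(\alpha a+\beta)\bmod p$, with $(\alpha,\beta)$ uniform in $([p]\setminus\{0\})\times[p]$ (see [5]). Exactly one such map sends a given ordered pair of distinct points to another given pair of distinct points. So the image and the preimage of such a pair are each uniform among the $p(p-1)$ possibilities.

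By the prime number theorem, there is an integer constant $k_0\ge2$ such that $[3t/2,2t]$ contains a prime for every $t\ge k_0$. Given an integer $k\ge k_0$, fix primes

$$p_0\in[k,2k],\qquad p_{j+1}\in[3p_j/2,\;2p_j], \tag{2}$$

stopping at the first index $T$ with $p_T\ge n$. Then $T\le2\log n$ and $T=O(\log(2+n/k))$. These primes depend only on $n$ and $k$, and are chosen before the stream begins.

## 3. $\ell_1$ STREAMING ALGORITHM

Section 3.1 analyzes one fold, and Section 3.2 chains the folds together.

### 3.1 The Fold data structure: estimating the mass that cancels

Fold has two parameters, a prime $p$ and a positive integer $k\le p$. Its input is a vector $y$ of length at most $2p$. Pad $y$ with zeros to length $2p$ and call its halves $u,w\in\mathbb{Z}^p$. Shuffle the halves by independent random affine permutations $\phi,\psi$ of $[p]$, to obtain vectors $U,W$ with

$$U_{\phi(a)}=u_a,\qquad W_{\psi(b)}=w_b .$$

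The *output* of the fold is $U+W$. The structure stores only $\phi$, $\psi$ and the entries $U_c,W_c$ for $c\in[k]$. The loss of the fold, and our estimate of it, are

$$\Delta=\|y\|_1-\|U+W\|_1=\sum_{c\in[p]}D(U_c,W_c),\qquad \widehat\Delta=\frac pk\sum_{c\in[k]}D(U_c,W_c).$$

**LEMMA 1.** *For every fixed $y$, we have $\mathbf{E}[\widehat\Delta-\Delta]=0$ and $\mathbf{E}[(\widehat\Delta-\Delta)^2]\le\|y\|_1^2/k$.*

PROOF. Put $X_c=D(U_c,W_c)$. Then $\widehat\Delta-\Delta=\sum_c\lambda_cX_c$, where $\lambda_c=p/k-1$ for $c<k$ and $\lambda_c=-1$ otherwise. These coefficients satisfy $\sum_c\lambda_c=0$ and $\sum_c\lambda_c^2=p^2/k-p$.

The distribution of $(X_c,X_{c'})$ is the same for all $c\ne c'$. In particular the $X_c$ have equal means, which gives the first claim. With $A=\mathbf{E}[X_c^2]$ and $B=\mathbf{E}[X_cX_{c'}]\ge0$,

$$\mathbf{E}[(\widehat\Delta-\Delta)^2]=(A-B)\sum_c\lambda_c^2+B\Big(\sum_c\lambda_c\Big)^2\le \frac{Ap^2}{k}.$$

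Finally, $U_c$ and $W_c$ are independent, uniformly chosen entries of $u$ and $w$. By (1),

$$A\le4\,\mathbf{E}|U_c|\;\mathbf{E}|W_c|=\frac{4\|u\|_1\|w\|_1}{p^2}\le\frac{\|y\|_1^2}{p^2}. \tag{3}$$

This gives the second claim. □

### 3.2 The final algorithm

Let $y^T$ be $x$ padded with zeros to length $p_T$. For $j=T-1,\dots,0$, fold $j$ has parameters $p_j,k$ and fresh permutations. It takes $y^{j+1}$ as input, which is allowed because $p_{j+1}\le2p_j$, and we call its output $y^j$. Write $\Delta_j$ for its loss and $\widehat\Delta_j$ for the estimate. We store the $T$ Fold structures and all of $y^0$.

Each coordinate of $x$ contributes to exactly one entry of each $y^j$. An update can therefore follow its coordinate down through the folds, and the intermediate vectors are never written out. Figure 2 gives the details.

> 1. Given $k$, choose $p_0,\dots,p_T$ as in (2). For each $j\in[T]$, draw independent random affine permutations $\phi_j,\psi_j$ of $[p_j]$.
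> 2. Set to zero the counters $U^j_c,W^j_c$ for $j\in[T]$, $c\in[k]$, and the counters $y^0_c$ for $c\in[p_0]$.
> 3. **Update$(i,v)$:** For $j=T-1,\dots,0$:
>    - If $i<p_j$, set $i\leftarrow\phi_j(i)$, and if now $i<k$, add $v$ to $U^j_i$.
>    - Otherwise, set $i\leftarrow\psi_j(i-p_j)$, and if now $i<k$, add $v$ to $W^j_i$.
>
>    After the loop, add $v$ to $y^0_i$.
> 4. **Estimator:** Output $\displaystyle Z=\|y^0\|_1+\sum_{j\in[T]}\frac{p_j}{k}\sum_{c\in[k]}D(U^j_c,W^j_c)$.

**Figure 2:** The folding sketch. Step 1 contains all of its randomness.

**THEOREM 2.** *With $k=\max\{k_0,\lceil6\varepsilon^{-2}\log n\rceil\}$, the one-pass turnstile algorithm of Figure 2 outputs $(1\pm\varepsilon)\|x\|_1$ with probability at least $2/3$. It uses $O(\varepsilon^{-2}\log^2n\log(mM))$ bits of space. Its worst-case update time is $O(\log n)$, and its reporting time is $O(\varepsilon^{-2}\log^2n)$.*

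PROOF. The losses telescope, so $L=\|y^0\|_1+\sum_j\Delta_j$ and

$$Z-L=\sum_{j\in[T]}(\widehat\Delta_j-\Delta_j).$$

Condition on the permutations of the folds that precede fold $j$, namely those with index greater than $j$. This fixes their terms in the sum. It also fixes $y^{j+1}$, whose norm is at most $L$. By Lemma 1, term $j$ has conditional mean $0$ and conditional second moment at most $L^2/k$. The terms are therefore uncorrelated, $\mathbf{E}[Z]=L$, and

$$\mathbf{Var}[Z]\le TL^2/k\le\varepsilon^2L^2/3 .$$

Chebyshev's inequality gives the success probability.

There are $O(k(T+1))$ counters. Each is a sum of some of the update values, so it takes $O(\log(mM))$ bits. The primes and permutations of the folds take $O(T\log n)$ bits. An update spends constant time per fold. A query spends constant time per counter, and computes the integer $kZ$ exactly. □

This completes the proof of the theorem of Nelson and Woodruff.

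**REMARK 3.** *Let $f:\mathbb{Z}\to\mathbb{R}_{\ge0}$ be even and subadditive, with $f(0)=0$. Then $0\le f(a)+f(b)-f(a+b)\le2\min(f(a),f(b))$, which is the analogue of (1). With $f$ in place of the absolute value, the same counters and the same proof give a $(1\pm\varepsilon)$-approximation to $\sum_if(x_i)$ with probability at least $2/3$, provided $f$ can be evaluated at query time. Examples are $|t|^q$ for $0<q\le1$ and the indicator of $t\neq0$.*

## 4. REDUCING THE SPACE OF THE FINAL ALGORITHM

We now show that $k=O(\varepsilon^{-2})$ is enough after two changes.

First, as in [1, 6], we sketch the vector with entries $\sigma_ix_i$, where the $\sigma_i$ are random signs. Its norm is still $L$. We take $\sigma_i=(-1)^{\langle s,i\rangle}$, where $i$ is written in binary and $s$ is a uniform string of $\lceil\log n\rceil$ bits, independent of the permutations. Then $\mathbf{E}[\sigma_i\sigma_{i'}]=0$ for $i\ne i'$.

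Second, in each fold we compare every stored entry of $U$ with every stored entry of $W$. This is a two-sample version of a U-statistic [11]. The new output is

$$\widetilde Z=\|y^0\|_1+\sum_{j\in[T]}\frac{p_j}{k^2}\sum_{c,c'\in[k]}D(U^j_c,W^j_{c'}).$$

The benefit is that the main variance term of a fold becomes proportional to its expected loss, and the losses sum to at most $L$.

Let $\mathbf{E}_j$ and $\mathbf{Var}_j$ be conditioned on the signs and on the folds preceding fold $j$. This conditioning fixes the halves $u,w$ of $y^{j+1}$. For a function $F$ of two integers, define

$$S_j(F)=\frac{p_j}{k^2}\sum_{c,c'\in[k]}F(U^j_c,W^j_{c'}),\qquad S'_j(F)=\sum_{c\in[p_j]}F(U^j_c,W^j_c),$$

and put $e_j(F)=S_j(F)-S_j'(F)$. Each pair $(U^j_c,W^j_{c'})$ consists of independent uniform entries of $u$ and $w$. Hence

$$\mathbf{E}_j[S_j(F)]=\mathbf{E}_j[S'_j(F)]=\frac1{p_j}\sum_{a,b\in[p_j]}F(u_a,w_b). \tag{4}$$

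For the analysis only, put $\tau_j=kL/p_j$ and split $D$ into the nonnegative parts $G_j=\min(D,2\tau_j)$ and $H_j=D-G_j$. Since $S'_j(D)=\Delta_j$,

$$\widetilde Z-L=\sum_je_j(G_j)+\sum_je_j(H_j). \tag{5}$$

**LEMMA 4.** $\mathbf{E}\big[\big(\sum_je_j(G_j)\big)^2\big]\le26L^2/k$.

PROOF. Fix $j$, and abbreviate $p=p_j$, $S=S_j(G_j)$, $S'=S'_j(G_j)$ and $g_{ab}=G_j(u_a,w_b)$. Let $\mu=\frac1p\sum_{a,b}g_{ab}$. By (4), $\mu$ is the conditional mean of both $S$ and $S'$, and $\mu\le\mathbf{E}_j[\Delta_j]\le L$.

We start with $S$. Let $\xi_a$ and $\eta_b$ be the indicators of $\phi_j(a)<k$ and $\psi_j(b)<k$, so that $S=\frac p{k^2}\sum_{a,b}\xi_a\eta_bg_{ab}$. We have

$$\mathbf{E}_j[\xi_a\xi_{a'}]\le (k/p)^2+(k/p)\,\mathbf{1}_{a=a'} .$$

The same bound holds for $\eta$, which is independent of $\xi$. Expanding the square and using $g_{ab}\ge0$,

$$\mathbf{E}_j[S^2]\le\mu^2+\frac1{kp}\bigg(\sum_a\Big(\sum_bg_{ab}\Big)^2+\sum_b\Big(\sum_ag_{ab}\Big)^2\bigg)+\frac1{k^2}\sum_{a,b}g_{ab}^2 .$$

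By (1), each row sum of $g$ is at most $2\|w\|_1$ and each column sum is at most $2\|u\|_1$. So the expression in large parentheses is at most $2L\cdot p\mu$. Also $\sum_{a,b}g_{ab}^2\le2\tau_j\cdot p\mu=2kL\mu$. Therefore

$$\mathbf{Var}_j[S]\le4L\mu/k .$$

Next consider $S'$. By (3), each of its $p$ summands has second moment at most $L^2/p^2$. The product of two different summands has mean

$$\frac1{p^2(p-1)^2}\sum_{a\ne a',\;b\ne b'}g_{ab}\,g_{a'b'}\le\frac{\mu^2}{(p-1)^2}.$$

There are $p(p-1)$ such products, so

$$\mathbf{Var}_j[S']\le\frac{L^2}p+\frac{\mu^2}{p-1}\le\frac{3L^2}p .$$

Thus $e_j(G_j)=S-S'$ has conditional mean $0$, and

$$\mathbf{E}_j[e_j(G_j)^2]\le2\mathbf{Var}_j[S]+2\mathbf{Var}_j[S']\le\frac{8L\,\mathbf{E}_j[\Delta_j]}k+\frac{6L^2}{p_j}.$$

As in Theorem 2, the terms for different $j$ are uncorrelated. Take expectations and sum over $j$. We always have $\sum_j\Delta_j\le L$, and (2) gives $\sum_j1/p_j\le3/k$. The total is at most $8L^2/k+18L^2/k$. □

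**LEMMA 5.** $\mathbf{E}\big[\sum_j|e_j(H_j)|\big]\le24L/k$.

PROOF. Let $N_j$ count the entries of $y^{j+1}$ of magnitude greater than $\tau_j$. By (1), $H_j(u_a,w_b)$ vanishes unless $|u_a|>\tau_j$, and it never exceeds $2|w_b|$. Both $S_j(H_j)$ and $S'_j(H_j)$ are nonnegative, so (4) gives

$$\mathbf{E}_j|e_j(H_j)|\le4LN_j/p_j .$$

It remains to show that $\sum_j\mathbf{E}[N_j]/p_j\le6/k$.

Fix all the permutations and leave the signs random. Each entry of $y^{j+1}$ then has the form $\sum_{i\in I}\sigma_ix_i$, where the sets $I$ are fixed and disjoint. Such an entry has second moment $\sum_{i\in I}x_i^2$. By Markov's inequality, its magnitude exceeds $\tau_j$ with probability at most

$$\min\Big(1,\sum_{i\in I}x_i^2/\tau_j^2\Big)\le\sum_{i\in I}\min(1,x_i^2/\tau_j^2).$$

For $x_i\ne0$ put $t_i=kL/|x_i|$, so that $|x_i|/\tau_j=p_j/t_i$. Then

$$\sum_j\frac{\mathbf{E}[N_j]}{p_j}\le\sum_{i:\,x_i\ne0}\bigg(\sum_{j:\,p_j\ge t_i}\frac1{p_j}+\sum_{j:\,p_j<t_i}\frac{p_j}{t_i^2}\bigg)\le\sum_{i:\,x_i\neq0}\frac6{t_i}=\frac6k .$$

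Here each inner sum is at most $3/t_i$, because consecutive primes in (2) have ratio at least $3/2$. □

**THEOREM 6.** *With $k=\max\{k_0,\lceil576\varepsilon^{-2}\rceil\}$, the modified one-pass turnstile algorithm outputs $(1\pm\varepsilon)\|x\|_1$ with probability at least $2/3$. It uses $O(\varepsilon^{-2}\log n\log(mM)+\log^2n)$ bits of space. Its worst-case update time is $O(\log n)$, and its reporting time is $O(\varepsilon^{-2}\log(1/\varepsilon)\log(2+\varepsilon^2n))$.*

PROOF. By (5), the Cauchy–Schwarz inequality, and Lemmas 4 and 5,

$$\mathbf{E}|\widetilde Z-L|\le L\sqrt{26/k}+24L/k\le8L/\sqrt k\le\varepsilon L/3 .$$

Markov's inequality gives the success probability. Space and update time are counted as in Theorem 2. The signs add $O(\log n)$ bits, and $O(\log n)$ time per update.

To evaluate the double sum for one fold, sort a copy of its $2k$ counters by decreasing magnitude and scan the list. A counter with value $z$ contributes $2|z|$ times the number of earlier counters that come from the other half and have the opposite sign. Four running counts supply these numbers. Each fold thus takes $O(k\log k)$ time, and $T=O(\log(2+\varepsilon^2n))$. □

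We close by comparing Theorem 6 with [17, Theorems 10 and 14]. Whichever heavy hitter routine is used there, the space bound contains the term $\varepsilon^{-2}\log(nmM/\varepsilon)\log n$ and the update bound contains the term $\log n$. These terms alone cover our space and update time. The reporting time there is $O(\varepsilon^{-2}\log(1/\varepsilon))$ plus that of the heavy hitter routine. For the two routines quoted in [17], the latter is $O(n\log n)$ or $O(\varepsilon^{-2}\log(\varepsilon^2n)\log\log(\varepsilon^2n)\log(1/\varepsilon))$. Our reporting time is at most a constant times either total.
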